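# On separating residual capacity inequalities in linear time: a proof by symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Rajan showed that, at any point of the linear relaxation of the splittable flow arc set with $n$ commodities, the residual capacity inequalities can be separated with $O(n)$ arithmetic operations. We give a short, self-contained proof of this theorem. We bound the violation of an inequality by an expression that is symmetric in the demand of a commodity set and the capacity of the arc. Applying the bound once in each direction reduces separation to collecting the positive terms of a sum. We also derive the known description of the convex hull of the arc set, for an arbitrary constant term in the capacity constraint.

## 1. Introduction

In capacitated network design, capacity is bought for the arcs of a network in whole units and is shared by the commodities routed over them. Consider a single arc, and measure all quantities in units of capacity. Let $a_i$ be the demand of commodity $i\in N\equiv\{1,\dots,n\}$, and let $x_i$ be the fraction of this demand that uses the arc. If $a_0$ units are already in place and $y$ more are bought, then

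$$\sum_{i\in N}a_ix_i\le a_0+y. \tag{1}$$

Inequalities derived from this one constraint serve as cutting planes for the whole design problem. We work with the following two sets:

$$\textit{Linear relaxation:}\quad \mathcal F_L\equiv\{(x,y)\in[0,1]^n\times\mathbb R:\ (x,y)\text{ satisfies (1)}\},$$

$$\textit{Splittable flow arc set:}\quad \mathcal F_S\equiv\{(x,y)\in\mathcal F_L:\ y\in\mathbb Z\}.$$

Our assumptions are those of [3]. The data are rational, $a_0$ may have either sign, and $a_i>0$ for all $i\in N$. The last condition can always be arranged by complementing or deleting variables. Running times count arithmetic operations, including comparisons and rounding. We write $a(S)\equiv\sum_{i\in S}a_i$, $ax\equiv\sum_{i\in N}a_ix_i$ and $t^+\equiv\max\{t,0\}$.

### Related work & contributions

Magnanti et al. [6] introduce the residual capacity inequalities, one for each subset of $N$. For $a_0=0$ they prove that adding these inequalities to $\mathcal F_L$ yields $conv(\mathcal F_S)$. The inequalities can also be obtained by mixed-integer rounding [7]. Atamtürk and Günlük [1] study a more general arc set with variable upper bounds.

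The linear-time separation theorem and its algorithm are due to Atamtürk and Rajan [3]. They write separation as a nonlinear mixed-integer program, fix its integer parameter by a first lemma, and arrive at a 0–1 program with two strict knapsack constraints. Two further lemmas, each with two cases, deal with these constraints. The survey [2] restates the algorithm without proof, and we are not aware of a shorter proof in the literature.

In Sect. 2.1 we prove the theorem from one lemma, without introducing the knapsack constraints. The lemma consists of two implications, and each has a precedent. The first is essentially Lemma 1 of [3]; related bounds on the violation of mixed-integer rounding inequalities appear in Dash et al. [5]. The second is an instance of an observation of Bonami [4, Lemma 3]: at a point of the relaxation strictly inside a split, the sign constraints on the two disjunctive multipliers of a cut, normalized to sum to one, hold automatically when the cut is violated. Our contribution is to write the residual capacity inequality so that the two implications are the same statement with two letters exchanged, and to observe that the theorem follows at once.

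To separate over $conv(\mathcal F_S)$, the paper [3] also invokes the theorem of [6], noting without proof that it extends to $a_0\neq0$. In Sect. 2.2 we prove it for every $a_0$. None of our proofs uses an outside result. We do not treat the results of [3] on unsplittable flows.

## 2. Splittable flow arc set

### 2.1. Separation problem

Given $S\subseteq N$, put $k_S=\lfloor a(S)-a_0\rfloor$, $\eta_S=\lceil a(S)-a_0\rceil$ and $r_S=a(S)-a_0-k_S$. The *residual capacity inequality* of $S$ is

$$\sum_{i\in S}a_i(1-x_i)\ \ge\ r_S(\eta_S-y). \tag{2}$$

As in [3], the *separation problem* takes a point $(\bar x,\bar y)\in\mathcal F_L$ and asks for an inequality (2) that it violates, or for the answer that there is none.

Either $\eta_S=k_S+1$ or $r_S=0$, so we may replace $\eta_S$ by $k_S+1$ in (2). Since $a(S)-r_S=a_0+k_S$, the inequality then reads

$$\sum_{i\in S}a_ix_i-a_0-k_S\ \le\ r_S\,(y-k_S).$$

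Fix $(\bar x,\bar y)\in\mathcal F_L$. For $S\subseteq N$ and an arbitrary integer $k$, define

$$v(S,k)\equiv\sum_{i\in S}a_i\bar x_i-a_0-k-rf,\qquad\text{where } r=a(S)-a_0-k,\quad f=\bar y-k. \tag{3}$$

Thus $(\bar x,\bar y)$ violates (2) exactly when $v(S,k_S)>0$, and this number is the amount of violation.

**Lemma 1.** *If $v(S,k)>0$ for $k=k_S$ or for $k=\lfloor\bar y\rfloor$, then $k_S=\lfloor\bar y\rfloor<\bar y$.*

*Proof.* Since $(\bar x,\bar y)\in\mathcal F_L$, the sum $\sum_{i\in S}a_i\bar x_i$ is at most $a(S)$ and at most $a_0+\bar y$. Hence

$$0<v(S,k)\le\min\{r,f\}-rf=\min\{\,r(1-f),\ f(1-r)\,\}. \tag{4}$$

By the choice of $k$, one of $r$ and $f$ lies in $[0,1)$. As both products in (4) are positive, both $r$ and $f$ then lie in $(0,1)$. Therefore $k_S=k=\lfloor\bar y\rfloor<\bar y$. □

#### Separation algorithm

Let $\bar k=\lfloor\bar y\rfloor$ and $\bar f=\bar y-\bar k$. Substituting for $r$ in (3) gives

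$$v(S,\bar k)=\sum_{i\in S}a_i(\bar x_i-\bar f)-(1-\bar f)(a_0+\bar k). \tag{5}$$

Over all $S\subseteq N$, this is maximized by $T\equiv\{i\in N:\bar x_i>\bar f\}$. The algorithm computes $T$ and $\Delta\equiv v(T,\bar k)$. If $\Delta>0$, it returns the inequality of $T$. Otherwise it reports that no inequality is violated.

**Theorem 1** (Atamtürk and Rajan [3]). *For every $(\bar x,\bar y)\in\mathcal F_L$, this algorithm solves the separation problem for the inequalities (2) in $O(n)$ time. Any inequality it returns is a most violated one.*

*Proof.* If the inequality of a set $S$ is violated, then Lemma 1 with $k=k_S$ gives $k_S=\bar k$, so its violation is $v(S,\bar k)\le\Delta$. In particular, $\Delta>0$.

Conversely, if $\Delta>0$, then Lemma 1 for $T$ with $k=\bar k$ gives $k_T=\bar k$, so the inequality of $T$ is violated by exactly $\Delta$. One pass through $N$ computes $T$, $\Delta$ and this inequality. □

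*Remark 1.* For fractional $\bar y$, the algorithm of [3] tests both $\Delta>0$ and $a_0+\lfloor\bar y\rfloor<a(T)<a_0+\lceil\bar y\rceil$. The second test consists of the two knapsack constraints mentioned in the introduction, and (4) shows that it is implied by the first. This is why (5) may be maximized over all subsets, and why Lemmas 2 and 3 of [3] are not needed.

*Remark 2.* For $k\ne k_S$, the inequality corresponding to $v(S,k)\le0$ need not be valid for $\mathcal F_S$. For instance, $a_0=0$, $S=\emptyset$ and $k=1$ give $y\le2$; compare [4, Remark 4]. The proof does not use the validity of any inequality. By Lemma 1, a pair $(S,\bar k)$ with $\bar k\neq k_S$ never has a positive value, so it is never returned.

### 2.2. Convex hull

The proof of Theorem 1 is complete. We now show that $\Delta$ also decides membership in $conv(\mathcal F_S)$. Following the usual approach of disjunctive programming (see [4, Proposition 2]), we write the point as a convex combination of points with $y=\bar k$ and $y=\bar k+1$.

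**Theorem 2** (Magnanti et al. [6] for $a_0=0$; stated for all $a_0$ in [3]). *A point $(\bar x,\bar y)\in\mathcal F_L$ belongs to $conv(\mathcal F_S)$ if and only if it satisfies (2) for every $S\subseteq N$.*

*Proof.* By Lemma 1, a point of $\mathcal F_L$ that violates (2) has $\bar y\notin\mathbb Z$. So the inequalities (2) hold on $\mathcal F_S$, and hence on its convex hull.

Now suppose that $(\bar x,\bar y)$ satisfies all of them, so that $\Delta\le0$ by Theorem 1. Put $b=a_0+\bar k$. If $a\bar x\le b$, then $(\bar x,\bar y)$ lies between the points $(\bar x,\bar k)$ and $(\bar x,\bar k+1)$ of $\mathcal F_S$. Otherwise $b<a\bar x\le b+\bar f$, so $0<\bar f<1$. Define

$$p_i=\frac{(\bar x_i-\bar f)^+}{1-\bar f},\qquad q_i=\frac{\min\{\bar x_i,\bar f\}}{\bar f}\qquad(i\in N).$$

Then

$$p,q\in[0,1]^n\quad\text{and}\quad(1-\bar f)\,p+\bar f\,q=\bar x. \tag{6}$$

By (5), the condition $\Delta\le0$ says that $ap\le b$. Since $a\bar x>b$, we can move the pair $(p,q)$ along the segment towards $(\bar x,\bar x)$ until $ap=b$. This preserves (6), and for the new pair

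$$\bar f\,aq=a\bar x-(1-\bar f)\,b\ \le\ \bar f\,(b+1).$$

Hence $(p,\bar k)$ and $(q,\bar k+1)$ belong to $\mathcal F_S$. Their convex combination with weights $1-\bar f$ and $\bar f$ is $(\bar x,\bar y)$. □

**Corollary 1.** *Given any rational point of $\mathbb R^{n+1}$, one can decide in $O(n)$ time whether it lies in $conv(\mathcal F_S)$, and find a violated valid inequality if it does not.*

*Proof.* Check the $2n+1$ constraints of $\mathcal F_L$, which takes $O(n)$ time in total, and return a violated one if there is any. If all of them hold, apply Theorems 1 and 2. □
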